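# Stacked $k$-NN Attention Distills Noise up to the Information-Theoretic Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-attention averages each image patch with the patches that resemble it, and $k$-NN attention restricts this average to the $k$ best matches. Wang et al. support this design with a noise distillation bound $O(k^{-1/2}+\rho_k)$, where $\rho_k$ is the fraction of selected tokens that are irrelevant. Their bound leaves $\rho_k$ uncontrolled and, for weights of unit size, needs noise energy $\sigma^2=O(\sqrt d)$. We show that it also omits a selection term, which we determine up to a constant, and that no single layer tolerates noise much above $\sqrt d$. Our main result is that depth removes this barrier. On a balanced Gaussian mixture with separation $D$, a stack of $O(\log n)$ untrained $k$-NN layers reaches $\rho_k=0$ for all $n$ tokens whenever
$$\sigma^2\le D^2\min\Big\{\frac{d}{(8+\varepsilon)\log n},\ c_0k\Big\}.$$
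The constant 8 is optimal among all estimators, and the second restriction is necessary up to a constant. If dense layers are also allowed, $O(\log\log n)$ layers attain the rate $k^{-1/2}$ in the same range, for sub-Gaussian noise and without the balance condition.

## 1 Introduction

A vision transformer cuts an image into $n$ tokens of dimension $d$ and mixes them by self-attention. Many tokens carry background or clutter. Wang et al. [1] therefore let each query attend only to its $k$ most similar keys. Their central result, Lemma 2 of [1], models a token as a cluster centre plus noise of variance $\sigma^2/d$ per coordinate. It states that the output is within $O(k^{-1/2}+\rho_k)$ of the clean value.

This result has three limitations. Its proof treats the selected tokens as independent, although they are selected by their noise. The ratio $\rho_k$ appears in the bound but is not estimated. Finally, for weights of unit size it requires $\sigma^2=O(\sqrt d/\log d)$, whereas an average of $k$ relevant tokens remains accurate until $\sigma^2$ is of order $k$.

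We address all three. We first prove a one-layer bound that accounts for selection. We then stack $k$-NN layers so that each output becomes the next query. At high noise the first layer favours the correct cluster only slightly, but each further layer multiplies this advantage until $\rho_k=0$. The admissible noise rises from about $\sqrt d$ to order $\min\{d/\log n,k\}$. Matching lower bounds show that more than one layer is needed and that no method goes further.

## 2 Related Work

### 2.1 Self-attention

Top-$k$ attention was proposed for language in [2] and analysed for vision in [1]. Later theory bounds its distance from dense attention [3], which is a different target from the clean signal.

Two works on softmax attention are closest to ours. Gabet, Boursier and Boyer [4] realize the Bayes denoiser of a two-component Gaussian mixture and study its iterates, in the limit of infinitely many tokens. He et al. [5] emulate Lloyd's algorithm by transformers with feed-forward layers. They obtain the optimal clustering rate when a spectral initialization is supplied in the input. Our networks receive only the $n$ noisy tokens, have no feed-forward layers, and allow $d$ to exceed $n$.

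### 2.2 Iterative Methods for Mixtures

The threshold $8\log n$ is known for label recovery by Lloyd's algorithm with a spectral start [6,7] and by semidefinite programming [8]. What is new here is that $k$-NN attention attains it, starting from each raw token.

Our stack is a form of mean shift [9]. Its weights, identity plus Gaussian, resemble mimetic initialization [10]. The growth of a weak initial correlation was studied for EM in [11]. Our main proof combines Gaussian conditioning [12] with the counting of threshold networks [13]. The one-layer bound uses the idea of resilience [14]. The dense construction combines known tools: linearized softmax [15], purification polynomials [16] and leave-one-out spectral analysis [17].

## 3 $k$-NN Attention

### 3.1 Vanilla Attention

Let $X\in\mathbb R^{n\times d}$ have rows $x_i=\mu_i+h_i$, where $h_i$ is noise. Tokens with the same mean form a cluster and are *relevant* to one another. Put $Q=XW_Q$, $K=XW_K$ and $V=XW_V$, with $d\times d$ weights. Dense attention returns $\mathrm{softmax}(QK^\top/\sqrt d)V$.

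### 3.2 $k$-NN Attention

The layer of [1] keeps the $k$ largest logits in each row and sets the others to $-\infty$. We denote its output by $\mathcal A_k(Q,K,V)$.

**Flat Version:** The limit $\bar{\mathcal A}_k(Q,K,V)=\lim_{\beta\downarrow0}\mathcal A_k(\beta Q,K,V)$ gives weight $1/k$ to each selected token.

**Stacked Version:** Let $\gamma=1+\sqrt{d/n}$. Let $N_1,\dots,N_T$ be $d\times d$ matrices with independent $\mathcal N(0,1/d)$ entries, independent of $X$. Define
$$
\begin{aligned}
Z_1&=\bar{\mathcal A}_k(X,X,X),\\
Z_{t+1}&=\bar{\mathcal A}_k\big(Z_t(I+\gamma N_t),X,X\big)\qquad(1\le t\le T),\\
\hat V&=\bar{\mathcal A}_k(Z_{T+1},Z_{T+1},XW_V).
\end{aligned}\tag{1}
$$
This is a residual self-attention network with $T+2$ single-head layers, in which $X$ and each $Z_t$ occupy separate channels.

### 3.3 Theoretical Analysis on $k$-NN Attention

We state the results informally here. Formal statements and proofs are in the supplement. The centres have a common norm $\nu$, comparable to their minimum distance $D$, and $k$ is proportional to $n$.

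**Selection bias.** Suppose that the query has at least $k$ relevant tokens, and let $\lambda$ be the fraction of them that are *not* selected.

**Theorem 1 (informal).** *Up to logarithms, one flat layer has error $O(k^{-1/2}+\rho_k+\lambda)$, and the last term cannot be removed. Moreover, $\rho_k=0$ when $\sigma^2\lesssim D^2\sqrt d$, again up to logarithms.*

Discarding relevant tokens is therefore harmful too. The tokens that remain are those whose noise points towards the query.

**Noisy patch distillation by depth.** Consider the noise range
$$\sigma^2\le D^2\min\Big\{\frac{d}{(8+\varepsilon)\log n},\ c_0k\Big\}.\tag{2}$$

**Theorem 2 (main result, informal).** *Let the noise be Gaussian, the centres nearly equidistant, and the cluster sizes at least $k$ and close to $k$. Under (2), with high probability, the stack (1) of depth $O(\log n)$ ends with $\rho_k=0$ for every query. If the sizes equal $k$, each output is exactly the average value of the true cluster.*

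The weights use no knowledge of the centres or of $\sigma$. If also $\sigma^2\le D^2\min(n,d)^{1-\eta}$, depth $O(1/\eta)$ suffices. For two equal clusters the theorem takes $k=n/2$, the choice recommended empirically in [1].

**Theorem 3 (informal).** *With dense layers allowed, $O(\log\log n)$ layers achieve the rate $k^{-1/2}$ under (2). The noise may be sub-Gaussian, the sizes unequal and the centres not equidistant.*

**Limits of distillation.** Both the use of depth and the range (2) are necessary.

**Theorem 4 (informal).** *One layer fails once $\sigma^2\gg\nu^2\sqrt{d\log n}$, for every $k$, $W_Q$ and $W_K$. Every estimator fails if $8+\varepsilon$ is replaced by $8-\varepsilon$ in (2), or if $\sigma^2\gg\nu^2k$.*

## 4 Conclusion

One $k$-NN layer distills noise up to about $\sqrt d$, and a stack of them does so up to the statistical limit. The results concern boundedly many clusters and explicit weights, and they make no claim about training. We do not know whether the generality of Theorem 3 can be reached by the flat $k$-NN layers of Theorem 2 alone.

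# Supplemental Material

## A Differences with KVT

**Similarities:** The top-$k$ rule, the sub-Gaussian token model and the error measure come from [1].

**Differences:**

- Our one-layer bound accounts for selection and has no restriction on $d$. It holds simultaneously for all queries and all query and key weights.
- We prove that $\rho_k$ vanishes, up to the optimal noise level.
- We prove lower bounds for one layer and for arbitrary estimators.

## B Proof

**Notations.** Tokens are row vectors, and $\|\cdot\|$ is the Euclidean or operator norm. The clusters $\mathcal C_1,\dots,\mathcal C_J$ have centres $\theta_a$ and sizes $m_a$. The cluster of token $l$ has size $m(l)$. We put $\tau=\sigma/\sqrt d$ and let $w$ be the largest column norm of $W_V$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

Fix $\kappa\ge2$ and $\varepsilon\in(0,1)$. Positive constants $c,C$ depend only on $\kappa,\varepsilon$. Limits are taken as $n\to\infty$, and $n$ is assumed large. The constant $c_0=c_0(\kappa,\varepsilon)\le1$ in (2) is chosen last.

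**Assumption 1.** The $h_i$ are independent, and $\mathbb Ee^{\langle v,h_i\rangle}\le e^{\tau^2\|v\|^2/2}$ for all $v$.

**Assumption 2.** There are $J\ge2$ centres, with $\|\theta_a\|=\nu\le\kappa D$, and $n/\kappa\le k\le\min_am_a$. In particular $J\le\kappa$.

**Rescaling.** In all proofs except those of Theorem 1(a,b), we divide the tokens by $\tau$ and keep the names $x_i,\mu_i,\theta_a,\nu$. The noise matrix $G$ then has rows $g_i=h_i/\tau$. Put
$$\Delta=D/\tau,\qquad R=\Delta/\gamma.$$
Condition (2) becomes $\Delta^2\ge\max\{(8+\varepsilon)\log n,\ d/(c_0k)\}$. It implies
$$1/R\le1/\Delta+\sqrt{c_0},\qquad \sqrt{(\log n)/k}\le\sqrt{c_0}\,\Delta^2/\sqrt d.\tag{3}$$
Thus $R$ exceeds any given constant once $c_0$ is small.

The usual net arguments give, with probability $1-o(1)$,
$$\|G\|\le C\gamma\sqrt n,\qquad \max_j\|g_j\|\le C\sqrt{d+\log n}.\tag{4}$$
Let each $\Pi_j$ be an orthogonal projector of rank at most $J$, independent of $g_j$. Take a sufficiently fine net, of constant size, on the unit sphere of its range. A union bound shows that under (2), with probability $1-o(1)$,
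$$\max_j\|g_j\Pi_j\|\le\sqrt{(2+\varepsilon/8)\log n}\le(\tfrac12-c_1)\Delta,\qquad c_1=c_1(\varepsilon)>0.\tag{5}$$

### Proof for Theorem 1

**Theorem 1 (formal statement).** *Let Assumption 1 hold.*

*(a) With probability at least $1-\delta$, the following holds for every $l$ and every probability vector $\pi\in\mathbb R^n$. Let $\rho$ be the mass of $\pi$ outside the cluster of $l$. Let $\lambda$ be the total variation distance from $\pi$ to the uniform law on that cluster, and let $k_*=\min\{m(l),1/\max_j\pi_j\}$. Then, with $C$ absolute,*
$$\|(\pi X-\mu_l)W_V\|_\infty\le Cw\tau\left(\sqrt{\frac{\log(4nd/\delta)}{k_*}}+\lambda\sqrt{\log\frac{en}{\lambda k_*}}\right)+\rho\max_j\|(\mu_j-\mu_l)W_V\|_\infty .$$

*(b) For each $\lambda\in(0,1)$ there are Gaussian instances with $\rho_k=0$, $w=1$ and $k/n\to1-\lambda$ on which the error of $k$-NN attention, flat or not, has lower limit at least $c\tau\lambda\sqrt{\log\frac{e}{\lambda(1-\lambda)}}$ almost surely.*

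*(c) Suppose Assumption 2 holds, $W_QW_K^\top=I$, and $\sigma^2\le cD^2\min\{\sqrt{d/\log n},d/\log n\}$. Then $\rho_k=0$ for all queries with probability $1-o(1)$.*

For a flat layer with $k\le m(l)$ we have $k_*=k$ and $\rho=\rho_k$, and $\lambda$ is the fraction of relevant tokens missed. So (b) matches the middle term of (a).

*Proof.* (a) Put $L=\log(4nd/\delta)$. For a column $v$ of $W_V$, put $\chi_j=h_jv/(w\tau)$. By a union bound, with probability $1-\delta$, for all columns, nonempty sets $S$ and clusters,
$$\Big|\sum_{j\in S}\chi_j\Big|\le\sqrt{2|S|\big(|S|\log(en/|S|)+L\big)},\qquad\Big|\sum_{j\in\mathcal C_a}\chi_j\Big|\le\sqrt{2m_aL}.$$
Write $\pi=u+b^+-b^-$, where $u$ is uniform on the cluster and $b^\pm$ have entries in $[0,1/k_*]$ summing to $\lambda$. The vector $u$ contributes at most $\sqrt{2L/k_*}$.

For $\lambda>0$ let $s=\lceil\lambda k_*\rceil$. Each $k_*b^\pm$ is a convex combination of indicators of sets of size at most $s$. Since the subset bound increases with $|S|$,
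$$|\langle b^\pm,\chi\rangle|\le\frac{\sqrt2}{k_*}\Big(s\sqrt{\log(en/s)}+\sqrt{sL}\Big)\le C\Big(\lambda\sqrt{\log\tfrac{en}{\lambda k_*}}+\sqrt{L/k_*}\Big).$$
The means contribute the last term of the bound.

(b) Let all means equal the first basis vector $\mathbf e$. Take $W_QW_K^\top=\mathbf e^\top\mathbf e$ and $W_V=I$, and fix $d$ and $\sigma$. The layer selects the $k$ largest values of $\mathrm{sign}(x_{l1})h_{j1}$, with weights nondecreasing in these values. The error in the first coordinate is therefore at least their plain average. This average tends almost surely to
$$\tau\,\frac{\varphi(\Phi^{-1}(\lambda))}{1-\lambda}\asymp\tau\lambda\sqrt{\log\frac e{\lambda(1-\lambda)}}.$$

(c) With probability $1-o(1)$ we have $|\langle g_l,g_j\rangle|\le C\sqrt{(d+\log n)\log n}$ for all $j\ne l$, and $|\langle\theta_a,g_j\rangle|\le C\Delta\sqrt{\log n}$ for all $a,j$. Both bounds are small multiples of $\Delta^2$. Relevant keys have a noiseless advantage of at least $\Delta^2/2$, and the term $\|g_l\|^2$ only raises the score of token $l$. ∎

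For large $d$, example (b) meets the assumptions of [1]. Hence the bound $O(k^{-1/2}+\rho_k)$ does not hold for the top-$k$ tokens.

### Proof for Theorem 2

**Assumption 3.** The $h_i$ are independent $\mathcal N(0,\tau^2I)$. For some $\iota\le c_0\min\{1,\Delta^2/\sqrt d\}$ we have $m_a\le(1+\iota)k$ for all $a$, and
$$|\langle\theta_b,\theta_a-\theta_{a'}\rangle|\le\iota D^2\quad\text{for distinct }a,a',b.$$

The condition on the centres holds for any two centres of equal norm, for orthogonal centres, and for a regular simplex. Under (2), the tolerance also covers the fluctuations $O_P(d^{-1/2})$ of uniformly random centres and $O_P(n^{-1/2})$ of uniformly random labels, as $n,d\to\infty$.

**Theorem 2 (formal statement).** *Let Assumptions 2 and 3 and condition (2) hold. If $d<(\log n)^{3/2}$, take $T=0$. Otherwise take any integer $T$ with*
$$\frac{\log\min(n,d)}{\log R}\le T\le\lceil\log n\rceil .$$
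*With probability $1-o(1)$, the last layer of (1) selects only relevant tokens for every query $l$. Moreover, with $\lambda_l=1-k/m(l)$,*
$$\|\hat V_l-\mu_lW_V\|_\infty\le Cw\tau\Big(\sqrt{\log(nd)/k}+\lambda_l\sqrt{\log(e/\lambda_l)}\Big).$$
*If $m(l)=k$, the second term is absent and $\hat V_l$ is the average value of the cluster of $l$. For $W_V=I$ we also have $\|\hat V_l-\mu_l\|\le CD/R$.*

The choice $T=\lceil\log n\rceil$ always lies in the stated interval. We begin with a deterministic lemma for queries that already have a large margin.

**Lemma 1.** *Let Assumption 2 and (4) hold, and let $l\in\mathcal C_1$. For a query $q$, let $z$ be the average of the $k$ tokens with largest $\langle q,x_j\rangle$. Let $p_a$ be the fraction of them in $\mathcal C_a$.*

*(i) If $\sum_{j\ne l}\langle q,g_j\rangle^2\le Cn\Omega^2$ and $M=\langle q,\theta_1-\theta_a\rangle/\Omega>0$, then $p_a\le C'/M^2+1/k$.*

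*(ii) $\|z-\sum_ap_a\theta_a\|\le C\Delta/R$.*

*(iii) Suppose vectors $z'_j$ satisfy $\|z'_j-\mu_j\|\le\Delta/(20\kappa)$ for all $j$. Then $\langle z'_i,z'_j\rangle\ge\langle z'_i,z'_{j'}\rangle+\Delta^2/4$ whenever $j$ is relevant to $i$ and $j'$ is not.*

*Proof.* (i) Since $m_1\ge k$, at least $kp_a$ tokens of $\mathcal C_1$ are unselected. Pair them with the selected tokens of $\mathcal C_a$. In each pair the two values of $\langle q,g_j\rangle$ differ by at least $M\Omega$. Discarding the pair that contains $l$, if any, gives $(kp_a-1)M^2\Omega^2/2\le Cn\Omega^2$.

(ii) The left side is at most $\|G\|/\sqrt k$.

(iii) The gap for the means is at least $\Delta^2/2$. Each inner product moves by at most $\Delta^2/10+\Delta^2/400$. ∎

**Margins.** Fix a token $l$, say in $\mathcal C_1$, and let $z_t$ be row $l$ of $Z_t$. Almost surely $z_t\ne0$, and there are no ties in the first $T+1$ layers. The queries are
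$$q_0=x_l,\qquad q_t=z_t+\Omega_t\zeta_t/\sqrt d\quad(t\ge1),$$
where $\Omega_0=\|x_l\|$, $\Omega_t=\gamma\|z_t\|$ and $\zeta_t=\sqrt d\,z_tN_t/\|z_t\|$. The vector $z_t$ is determined by $G,N_1,\dots,N_{t-1}$. Hence the $\zeta_t$ are independent standard Gaussian vectors, independent of $G$.

For $a\ne1$, put $\Delta_a=\|\theta_1-\theta_a\|\in[\Delta,2\kappa\Delta]$ and $e_a=(\theta_1-\theta_a)/\Delta_a$. Define
$$M_t^a=\Delta_a\langle q_t,e_a\rangle/\Omega_t,\qquad A_t^a=\langle z_{t+1},e_a\rangle/\Delta .$$
Let $E$ be the span of the centres. We assume (4), and (5) with $\Pi_j=P_E$. Every further event will have probability $1-O(n^{-2})$, which permits a union bound over $l$. We intersect these events and do not condition on them.

For all $t\le T$ (with $t\ge1$ in the second bound) we may assume
$$\sum_{j\ne l}\langle q_t,g_j\rangle^2\le Cn\Omega_t^2,\qquad|\langle\zeta_t,e_a\rangle|\le C\sqrt{\log n}.\tag{6}$$
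For $t=0$, the sum is $\Omega_0^2$ times a $\chi^2_{n-1}$ variable. For $t\ge1$, use $\|G\|\|z_t\|\le C\sqrt n\,\Omega_t$ together with $\|G\zeta_t^\top\|\le4\sqrt{nd}$, which follows from independence.

Equal norms give $\langle\theta_1,e_a\rangle=-\langle\theta_a,e_a\rangle=\Delta_a/2$. So (4) and (5) yield
$$M_0^a\ge c\Delta^2/(\Delta+\sqrt d).\tag{7}$$
With $p_b$ the fractions selected by $q_t$, Lemma 1(ii) and Assumption 3 give
$$A_t^a=\frac{\Delta_a}{2\Delta}(p_1-p_a)+O(\iota+1/R).\tag{8}$$
Lemma 1(ii) also gives $\Omega_{t+1}\le C\gamma\Delta$. Hence, if $t<T$ and $A_t^a\ge0$,
$$M_{t+1}^a\ge cRA_t^a-C\Delta\sqrt{(\log n)/d}.\tag{9}$$

The error in (8) can be far larger than the initial margin. The next two lemmas give a finer estimate, which is needed only when $d>\Delta^3$. The difficulty is that every layer reuses the same noise.

Let $s_t\in\{0,1\}^n$ indicate the tokens selected by $q_t$, and let $\vartheta_t$ be the $k$-th largest score $\langle q_t,x_j\rangle$. Let $\omega_t$ be the distance from $q_t$ to $E_t=E+\mathrm{span}(q_0,\dots,q_{t-1})$.

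**Lemma 2.** *Let $d>\Delta^3$. On an extended probability space there are independent $\xi_0,\dots,\xi_T\sim\mathcal N(0,I_n)$, independent of $GP_E$, such that for $j\ne l$,*
$$\langle q_t,x_j\rangle-\vartheta_t=\langle q_t,x_jP_E\rangle+\omega_t\xi_{tj}+L_t\big((\xi_{rj},s_{rj})_{r<t}\big).\tag{10}$$
*Here $L_t$ is a random affine function that does not depend on $j$. With probability $1-O(n^{-2})$, the following hold for all $t\le T$.*

*(i) $c\Omega_t\le\omega_t\le C\Omega_t$ and $\|\xi_t\|^2\le2n$.*

*(ii) Put $F_j=(x_jP_E,\xi_{0j},\dots,\xi_{tj})$, and let $\mathbb P_b$ be its law for $j\in\mathcal C_b$. For every $b$ and every $\{0,1\}$-valued $f$ computed by a feed-forward network of at most $t+3$ affine threshold units,*
$$\Big|\frac1{m_b}\sum_{j\in\mathcal C_b}f(F_j)-\mathbb E_bf\Big|\le\delta_t:=C(t+1)\sqrt{(\log n)/k}.$$

*Proof.* Let $v_t$ be the unit vector along the part of $q_t$ orthogonal to $E_t$. Let $U_t\subset\mathbb R^n$ be spanned by the $l$-th basis vector and $s_0,\dots,s_{t-1}$.

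Reveal all the $\zeta_t$, then $GP_E$ and $g_l$. Then reveal $Gv_0^\top,\ s_0^\top G,\ Gv_1^\top,\ s_1^\top G,\dots$ in turn. Each direction is determined by the earlier information. Orthogonal components of a standard Gaussian matrix are independent. By induction, just before $Gv_t^\top$ is revealed, $P_{U_t}^\perp GP_{E_t}^\perp$ is conditionally standard Gaussian on these two complements.

With auxiliary independent standard Gaussian vectors $\xi_t'$, set
$$\xi_t=P_{U_t}^\perp Gv_t^\top+P_{U_t}\xi_t'.$$
Then $\xi_t$ is standard Gaussian given the past, and $Gv_t^\top-\xi_t\in U_t$. Expanding $q_t=q_tP_E+\sum_{r\le t}\langle q_t,v_r\rangle v_r$ gives (10).

(i) We have $\dim E_t\le J+T=o(d)$. For $t\ge1$, given $G$ and the earlier queries, $q_t$ is Gaussian with covariance $\Omega_t^2I/d$ and mean of norm at most $\Omega_t$. Project it orthogonally to both $E_t$ and this mean. Chi-square tails then give $\omega_t\ge c\Omega_t$, and also $\|q_t\|\le C\Omega_t$, except with probability $2e^{-cd}$. For $t=0$, both quantities are of order $\sqrt d$. The bound on $\|\xi_t\|$ is also a chi-square tail.

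(ii) The Vapnik–Chervonenkis inequality [18, Theorem 12.5] concerns a class that realizes at most $S$ patterns on any $m$ points. It states that the uniform deviation over $m$ i.i.d. samples exceeds $u$ with probability at most $8Se^{-mu^2/32}$.

Each of our units has at most $J+2t+3$ inputs. Given the earlier units, it realizes at most $(m+1)^{J+2t+4}$ patterns. So $S\le(m+1)^{C(t+1)^2}$. The $F_j$ are i.i.d. within a cluster, and a union bound over $b,t$ finishes the proof. ∎

**Lemma 3 (amplification).** *Let $d>\Delta^3$, and let $B$ be a constant. Suppose that $M_t^b\ge0$ for all $b\ne1$ and that $M_t^a\le B$. On the events above,*
$$A_t^a\ge cM_t^a-C(H+\delta_t+\iota),\qquad H=\sum_{r<t}|M_r^a|,$$
*where $c,C$ may also depend on $B$.*

*Proof.* Split the feature $F$ into $\eta=\langle x,e_a\rangle$ and its remaining orthogonal coordinates $F'$. Under $\mathbb P_b$ these are independent, and $\eta\sim\mathcal N(\langle\theta_b,e_a\rangle,1)$. The law of $F'$ is the same under $\mathbb P_1$ and $\mathbb P_a$.

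Put $\alpha_r=\langle q_r,e_a\rangle$, so that $|\alpha_r|/\omega_r\asymp|M_r^a|/\Delta$. By (10), $s_{rj}=f_r(F_j)$ for $j\ne l$, where recursively
$$f_r=\mathbf 1\{\alpha_r\eta+\omega_r\xi_r+o_r\ge0\}.$$
The offset $o_r$ is affine in $f_0,\dots,f_{r-1}$ and in the coordinates of $F'$ other than $\xi_r,\dots,\xi_t$. Because Lemma 2(ii) is uniform, we may freeze all coefficients at their realized values when computing under $\mathbb P_b$.

Use the identity $\eta=\int_0^\infty(\mathbf 1\{\eta\ge u\}-\mathbf 1\{\eta\le-u\})\,du$. Apply Lemma 2(ii) to $f_t\mathbf 1\{\pm\eta\ge u\}$ for $u\le\nu+\Delta$. By (5), no sample exceeds this level, and the population tail contributes at most $Ce^{-\Delta^2/2}$. Token $l$ contributes $O(\Delta/k)$. Therefore
$$\Delta A_t^a=\frac1k\sum_j\eta_js_{tj}=\sum_b\frac{m_b}k\,\mathbb E_b[\eta f_t]+O(\Delta\delta_t).\tag{11}$$

Let $f_r^0,o_r^0$ come from running the recursion with $\eta=0$. They depend only on $F'$. Put $\tilde f=\mathbf 1\{\alpha_t\eta+\omega_t\xi_t+o_t^0\ge0\}$ and write
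$$f_t=\underbrace{f_t^0}_{(a)}+\underbrace{(f_t-\tilde f)}_{(b)}+\underbrace{(\tilde f-f_t^0)}_{(c)}.$$

**Bound for (a).** Its contribution to (11) is $\sum_b(m_b/k)\langle\theta_b,e_a\rangle\mathbb E_bf_t^0$. Since $\mathbb E_1f_t^0=\mathbb E_af_t^0$, the terms $b=1$ and $b=a$ cancel up to $O(\iota\Delta)$. Every other term is $O(\iota\Delta)$ by Assumption 3.

**Bound for (b).** Let $\mathcal D$ be the event that $f_r\ne f_r^0$ for some $r<t$. At the first such $r$, the variable $\omega_r\xi_r$ lies between $-o_r^0$ and $-o_r^0-\alpha_r\eta$. Since $\xi_r$ is independent of $(\eta,o_r^0)$,
$$\mathbb P_b(\mathcal D\mid\eta)\le|\eta|\sum_{r<t}|\alpha_r|/\omega_r\le C|\eta|H/\Delta.$$
Outside $\mathcal D$ we have $o_t=o_t^0$ and $f_t=\tilde f$. So (b) contributes $O(\Delta H)$, and $\mathbb P_1(\mathcal D)\le CH$.

**Bound for (c).** Integrating over $\xi_t$ gives
$$\mathbb E_b[\eta(\tilde f-f_t^0)]=\mathbb E_b\left[\eta\left\{\Phi\Big(\frac{\alpha_t\eta+o_t^0}{\omega_t}\Big)-\Phi\Big(\frac{o_t^0}{\omega_t}\Big)\right\}\right].\tag{12}$$
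The integrand is nonnegative because $\alpha_t\ge0$. It suffices to bound the term $b=1$ from below.

We first locate the cutoff $\vartheta_t$. There are $k$ scores at least $\vartheta_t$, and no centre scores above $\theta_1$. Thus (6) gives $(k-1)(\vartheta_t-\langle q_t,\theta_1\rangle)_+^2\le Cn\Omega_t^2$. At least $k$ tokens of $\mathcal C_1\cup\mathcal C_a$ are unselected, so likewise $(k-1)(\langle q_t,\theta_a\rangle-\vartheta_t)_+^2\le Cn\Omega_t^2$. As $M_t^a\le B$, it follows that $|\vartheta_t-\langle q_t,\theta_1\rangle|\le C\Omega_t$.

For $j\in\mathcal C_1\setminus\{l\}$,
$$o_t(F_j)=(\langle q_t,\theta_1\rangle-\vartheta_t)+\langle q_t,g_j\rangle-\alpha_t\eta_j-\omega_t\xi_{tj}.$$
Each of the four terms has empirical mean square at most $C\omega_t^2$. So $|o_t|\le C_2\omega_t$ on at least three quarters of $\mathcal C_1$, for a constant $C_2$. This event is computed by $t+3$ units, and $\delta_t=o(1)$. Lemma 2(ii) and the bound on $\mathbb P_1(\mathcal D)$ give
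$$\mathbb P_1(|o_t^0|\le C_2\omega_t)\ge\tfrac12-CH.$$
Independently of $o_t^0$, we have $\eta\in[\Delta_a/4,\Delta_a]$ with probability at least $1/2$. On both events, $\alpha_t\eta/\omega_t\in[cM_t^a,CB]$, so the integrand in (12) is at least $c\Delta M_t^a$.

Thus (c) contributes at least $c\Delta M_t^a(\frac12-CH)$. Insert the three bounds into (11) and use $M_t^a\le B$. ∎

*Proof of Theorem 2.* Put $p_*=1/(100\kappa^3)$. By (6) and Lemma 1(i), there is a constant $B$ such that $M_t^a>B$ implies $p_a\le p_*$ at step $t$.

We prove by induction on $t<T$ that, for all $a\ne1$,
$$M_t^a\le B\ \Rightarrow\ M_{t+1}^a\ge\sqrt R\,M_t^a,\qquad\quad M_t^a>B\ \Rightarrow\ M_{t+1}^a>B.\tag{13}$$
Assume (13) at all earlier steps. By (7), all margins up to step $t$ are positive.

*Case $M_t^a\le B$.* All earlier margins for $a$ are then at most $B$. By (7) this forces $d>\Delta^3$, since otherwise $M_0^a\ge c\sqrt\Delta\to\infty$. The induction hypothesis gives
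$$M_t^a\ge cR^{t/2}\Delta^2/\sqrt d,\qquad H\le2M_t^a/\sqrt R.\tag{14}$$
By (3), Assumption 3 and $t+1\le R^{t/2}$, we have $\delta_t+\iota\le C\sqrt{c_0}\,M_t^a$. For small $c_0$, Lemma 3 therefore gives $A_t^a\ge cM_t^a>0$. Also $\Delta\sqrt{(\log n)/d}\le\Delta^2/\sqrt d\le CM_t^a$. So (9) yields
$$M_{t+1}^a\ge(cR-C)M_t^a\ge\sqrt R\,M_t^a.$$

*Case $M_t^a>B$.* Each $b\ne1$ has either $p_b\le p_*$ or, by the first case, $A_t^b>0$. By (8), in both situations $p_b\le p_1+p_*$. Summing over $b$ gives $p_1\ge1/J-p_*$. Since $p_a\le p_*$, (8) now gives $A_t^a\ge c$. By (9),
$$M_{t+1}^a\ge R\big(c-C\gamma\sqrt{(\log n)/d}\big)>B.$$
Here we used that $T\ge1$ implies $d\ge(\log n)^{3/2}$, so $\gamma\sqrt{(\log n)/d}=o(1)$. This proves (13).

Suppose that $M_T^a\le B$ for some $a$. Then (14) holds at $t=T$, and $d>\Delta^3>(\log n)^{3/2}$. The choice of $T$, (2) and (3) give
$$M_T^a\ge c\sqrt{\min(n,d)}\,\Delta^2/\sqrt d\ge c\sqrt{\log n}>B,$$
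a contradiction. Hence $p_a\le p_*$ for all $a\ne1$ at step $T$. By Lemma 1(ii),
$$\|z_{T+1}-\theta_1\|\le2\kappa Jp_*\Delta+C\Delta/R\le\Delta/(20\kappa).$$

A union bound extends this to all $l$. By Lemma 1(iii), the last layer selects only relevant tokens. The error bounds follow from Theorem 1(a) with $\delta=1/n$, and from $\|G\|/\sqrt k\le C\Delta/R$. ∎

**Remark.** The first $T+1$ layers have no ties almost surely, and the last has a strict gap between relevant and irrelevant keys. By continuity, the conclusion $\rho_k=0$ and the error bounds also hold for the softmax layers $\mathcal A_k(\beta Q,K,V)$ with sufficiently small $\beta>0$.

### Proof for Theorem 3

**Theorem 3 (formal statement).** *Let Assumptions 1 and 2 and condition (2) hold. There is a residual attention-only network with $O(\log\log n)$ layers and at most two heads per layer such that, with probability $1-o(1)$, for all $l$,*
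$$\|\hat V_l-\mu_lW_V\|_\infty\le Cw\Big(\tau\sqrt{\log(nd)/m(l)}+\nu e^{-n}\Big).$$
*One layer is flat $k$-NN attention and the others are dense. The weights depend only on $n,d,\nu,\kappa,\varepsilon$ and $W_V$.*

*Proof.* **A spectral filter.** Let $Y$ have rows $y_j=x_j-\bar x$. One uniform head computes $\bar x$. Put $\Sigma=Y^\top Y/(4n\nu^2)$, whose spectrum lies in $[0,1]$ by (4).

If $K_c$ denotes $K$ with centred columns, then, uniformly on bounded sets,
$$\beta^{-1}\big[\mathcal A_n(\beta Q,K,V)-\mathcal A_n(0,K,V)\big]\to QK_c^\top V/(n\sqrt d)\qquad(\beta\to0).$$
Also $\max_j\|x_j\|\le C\nu\sqrt n$. So we may treat the following products as exact, choosing $\beta$ to make the final error in each row at most $\nu/n$.

For a polynomial $\psi(s)=s\chi(s)$, put $Y_\psi=Y\chi(\Sigma)$. Then
$$Y_\psi Y_\psi^\top Y/(4n\nu^2)=Y_{\psi^2},\qquad Y_\psi Y^\top Y/(4n\nu^2)=Y\psi(\Sigma).$$
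Thus one layer performs $\psi\mapsto\psi^2$ or $\psi\mapsto2\psi-\psi^2$.

Fix a small constant $b_1>0$ and start from $\psi(s)=s$. A constant number of steps of the second kind give $\psi\ge0.9$ on $[b_1,1]$ and $\psi\le0.1$ on $[0,b_0]$, for some $b_0=b_0(b_1)>0$. The map $h(p)=(2p-p^2)^2$ preserves $[0,1]$ and satisfies $h(p)\le4p^2$ and $1-h(p)\le2(1-p)^2$. After $O(\log\log n)$ applications of $h$,
$$\psi\le1/n\ \text{ on }[0,b_0],\qquad\psi\ge1-1/n\ \text{ on }[b_1,1].$$

Put $\Psi=\psi(\Sigma)$ and $q_l=\bar x+y_l\Psi$. Then
$$q_l-\mu_l=\bar g(I-\Psi)-(\mu_l-\bar\mu)(I-\Psi)+g_l\Psi.$$
The first term has norm at most $C\Delta/R$. The row $\mu_l-\bar\mu$ occurs at least $k$ times in the centred matrix of means. So the second term has norm at most
$$\big(\|Y(I-\Psi)\|+\|G\|\big)/\sqrt k\le C\Delta(\sqrt{b_1}+1/n+1/R).$$

For the third term, let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $b_0$. Then $\|g_l\Psi\|\le\|g_l\Pi\|+o(\Delta)$. Let $\Sigma_l$ be the centred scatter matrix of the tokens other than $l$, divided by $4n\nu^2$. It is independent of $g_l$, and
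$$\Sigma=\Sigma_l+\frac{y_l^\top y_l}{4(n-1)\nu^2}.$$
For both matrices, all eigenvalues after the first $J$ are at most $C/R^2\le b_0/2$. Let $\Pi_l$ project onto the top $\min(J,d)$ eigenvectors of $\Sigma_l$.

For a unit eigenvector $v$ of $\Sigma$ in the range of $\Pi$, multiplying its eigenvalue equation by $I-\Pi_l$ gives
$$\|v(I-\Pi_l)\|\le\frac{C\|y_l\|\,|\langle y_l,v\rangle|}{b_0n\Delta^2}.$$
We have $|\langle y_l,v\rangle|\le C\Delta+\|g_l\Pi\|$ and $\|g_l\|\|y_l\|\le C(d+\Delta^2)$. Summing over at most $J$ eigenvectors,
$$\|g_l\Pi\|\le\|g_l\Pi_l\|+Cb_0^{-1}(c_0+1/n)(\Delta+\|g_l\Pi\|).$$
Apply (5), and choose first $b_1$ and then $c_0$ small. We obtain $\|q_l-\mu_l\|\le(1-c_1)\Delta/2$ for all $l$.

**The $k$-NN layer.** Use queries $q_l$, with keys and values $X$. Each wrong centre $\theta_a$ has $\langle q_l,\mu_l-\theta_a\rangle\ge c_1\Delta^2/2$. By (4), Lemma 1(i) applies with $\Omega=\gamma\Delta$ and $M\ge cR$. With Lemma 1(ii), the outputs satisfy
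$$\|z_l-\mu_l\|\le C\Delta(1/R+1/k)\le r_0\nu/2,$$
where $r_0$ is any prescribed small constant, provided $c_0$ is small enough.

**Averaging over whole clusters.** Suppose that the $z_j$ satisfy the hypothesis of Lemma 1(iii) and have diameter at most $r\nu$ within each cluster, with $r\le r_0$. Apply dense attention with logits $\langle z_i,z_j\rangle/(r\nu^2)$ and values $z_j$. The mass outside the correct cluster is at most $\kappa e^{-c/r}$.

For two queries in one cluster, the difference of their logits varies by at most $r$ over that cluster. Their weights, conditioned on the cluster, are thus within $r$ in total variation. The new diameter is at most $r^2\nu+C\nu e^{-c/r}\le2r^2\nu$. Each point moves by at most $2r\nu$.

Repeat with $r$ replaced by $2r^2$. The moves sum to at most $4r_0\nu$, so Lemma 1(iii) continues to apply. After $O(\log\log n)$ layers, $r\le n^{-4}$.

Finish with logits $n^2\langle z_i,z_j\rangle/\nu^2$ and values $XW_V$. In Theorem 1(a), these weights have $\rho\le e^{-n}$, $\lambda\le Cn^{-2}$ and $k_*\ge m(l)/2$. Taking $\delta=1/n$ gives the claim. ∎

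### Proof for Theorem 4

**Theorem 4 (formal statement).** *Let the noise be $\mathcal N(0,\tau^2I)$, and let the tokens be in uniformly random order. In (a) and (c) there are two clusters of size $n/2$ with centres $\pm\theta$, where $\theta$ is uniform on the sphere of radius $\nu$.*

*(a) Suppose $\sqrt{d\log n}\ll\sigma^2/\nu^2\ll d/\log n$. Take one $k$-NN layer, flat or not, with any $k\le n$, $W_V=I$, and any $W_Q,W_K$ independent of $\theta$ and the tokens. For each $l$, $\|\hat V_l-\mu_l\|>\nu/2$ with probability at least $1/3-o(1)$.*

*(b) Suppose Assumption 2 holds and $\sigma^2\ge D^2d/((8-\varepsilon)\log n)$. Every estimator, even one that knows the centres, has $\max_l\|\hat\mu_l-\mu_l\|\ge D/2$ with probability $1-o(1)$.*

*(c) Every estimator, even one that knows the labels, has*
$$\mathbb P(\|\hat\mu_l-\mu_l\|\le\nu/2)\le\tfrac83\,(n\nu^2/\sigma^2+1/d).$$

Parts (b) and (c) are standard in substance (compare [7,8]). We include proofs for completeness.

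*Proof.* Work in rescaled units. Let $u$ be a unit vector computed from $N$ tokens with known labels. Consider the reference law under which these tokens are pure noise, independent of $\theta$. The true joint law has Kullback–Leibler divergence $N\nu^2/2$ from it.

Under the reference law, comparison with Gaussian moments gives $\mathbb E_0\exp(d\langle u,\theta\rangle^2/(4\nu^2))\le\sqrt2$. The entropy inequality $\mathbb Ef\le\mathrm{KL}+\log\mathbb E_0e^f$ yields
$$\mathbb E\langle u,\theta\rangle^2\le2\nu^2(N\nu^2+1)/d.\tag{15}$$

(a) The assumption reads $\log n\ll\nu^2\ll\sqrt{d/\log n}$. Write $\mu_j=y_j\theta$ with $y_j=\pm1$, and assume $y_l=1$ by symmetry. Let $u$ be the unit vector along $x_lW_QW_K^\top$, or a fixed unit vector if this vanishes. Put $\alpha=\langle u,\theta\rangle$. By (15) with $N=1$, $\mathbb E\alpha^2=o(1/\log n)$.

The weights $\pi_j$ depend on the data only through $x_l$ and $S_j=\langle u,x_j\rangle$, $j\ne l$. Given $\theta$, $u$ and the labels, these are independent $\mathcal N(y_j\alpha,1)$ variables.

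Generate the labels by a uniform perfect matching, giving each pair opposite signs by a fair coin. The partner of $l$ has label $-1$. For any other pair $\{j,j'\}$, the mean of $y_j$ given $\theta,x_l,W_Q,W_K$, the matching and all scores is $\tanh(\alpha(S_j-S_{j'}))$. Thus $\Gamma=\sum_{j\ne l}\pi_jy_j$ satisfies
$$\mathbb E\Gamma\le2\,\mathbb E\big[|\alpha|\max_{j\ne l}|S_j|\big]\le2\mathbb E\alpha^2+C\sqrt{\log n}\,\mathbb E|\alpha|=o(1).$$

With probability $1-o(1)$, we have $\langle\hat V_l,x_l\rangle/\|x_l\|\ge\pi_l\sqrt d/2-2\nu$ and $\max_j|\langle g_j,\theta\rangle|=o(\nu^2)$. If also $\|\hat V_l-\theta\|\le\nu/2$, the first bound forces $\pi_l=o(1)$. The second, together with $\langle\hat V_l,\theta\rangle\ge\nu^2/2$, then forces $\Gamma\ge1/2-o(1)$. By Markov's inequality for $\Gamma+1\ge0$, this has probability at most $2/3+o(1)$.

(b) An error below $D/2$ at every token determines all the labels. Under the uniform prior, maximum likelihood maximizes the probability of finding them. Take two centres at distance $\Delta$. Each of their tokens is independently closer to the other centre with probability $\Phi(-\Delta/2)\ge n^{-1+\varepsilon/8-o(1)}$. Both clusters have size at least $n/\kappa$, so both contain such a token with probability $1-o(1)$. Swapping these two labels increases the likelihood, so maximum likelihood fails.

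(c) An error at most $\nu/2$ implies $\langle u,\theta\rangle^2\ge3\nu^2/4$ for $u=\hat\mu_l/\|\hat\mu_l\|$. Apply (15) with $N=n$ and Markov's inequality, then undo the rescaling. ∎
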